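# Explicit Frames for PhaseLift with $4n-3-\alpha(n-1)$ Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha(k)$ be the number of ones in the binary expansion of $k$. For every $n\ge2$ we construct an explicit frame of $4n-3-\alpha(n-1)$ vectors from whose intensities PhaseLift recovers every signal in $\mathbb C^n$. A second frame, with one more vector, makes the lifted signal the only positive semidefinite matrix compatible with the data. For $n\ge3$ both cardinalities are within $\alpha(n-1)-1$ of the minimum. Both are minimal if $n$ is odd and $\alpha(n-1)\le3$.

## I. Introduction and Main Result

In phase retrieval one observes the intensities $|\langle\varphi,x\rangle|^2$ of a signal $x\in\mathbb C^n$ against the vectors $\varphi$ of a frame, and wants to find $x$ modulo a global phase. Throughout, $\alpha:=\alpha(n-1)$ is the number of ones in the binary expansion of $n-1$.

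Building on [1], it was proved in [2] that $4n-4$ generic vectors distinguish all signals. An explicit frame of this size is given in [3]. Smaller frames have been found in two dimensions: 11 vectors in $\mathbb C^4$ [4], which is optimal [5], and 19 vectors in $\mathbb C^6$ [6]. In general at least $4n-2-2\alpha$ vectors are needed [7, 8]. If Hermitian matrices of arbitrary rank may be measured, Milgram's bilinear maps [9] distinguish all signals with $4n-3-\alpha$ outcomes, and with one fewer for even $n$ [7, 8]. These counts concern injectivity, which does not guarantee that a convex program finds the signal.

PhaseLift [10] looks for the matrix $xx^*$ by minimizing the trace over all positive semidefinite matrices that fit the data. With high probability it recovers all signals from $\mathcal O(n)$ random vectors [11]. The smallest published count we know of is due to Kech [12], who gave an explicit frame of $5n-6$ vectors. His work builds on Chen et al. [13], who reached the same number with matrices of higher rank. A related construction uses five orthonormal bases [14].

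We show that PhaseLift needs no more vectors than generic injectivity does, and that it needs fewer unless $n-1$ is a power of two.

**Theorem I.1.** *For every $n\ge2$ there is an explicit frame of*
$$4n-3-\alpha(n-1)$$
*vectors in $\mathbb C^n$ from whose intensities PhaseLift recovers every $x\in\mathbb C^n$ up to a phase.*

The frame is defined in Section III, where the result is restated as Theorem III.1. We add three comments.

1. The count is smaller than $5n-6$ for all $n\ge3$. Its distance from $4n-4$ is unbounded: for $n=2^k$ it equals $4n-3-k$. For $n=4$ and $n=6$ it equals the counts of [4, 6], now with a recovery procedure.
2. Let $m(n)$ be the least number of vectors with which PhaseLift recovers all signals. Together with the lower bound above, the theorem gives
$$\alpha\le 4n-3-m(n)\le2\alpha-1.$$
So the leading term of $m(n)$ is $4n$, and the correction is known up to a factor of two. For infinitely many $n$ our frame is the smallest possible for any recovery method (Corollary III.5).
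3. The frame of [12] has a stronger property: $xx^*$ is the only feasible point of the program. We obtain this with $4n-2-\alpha$ vectors, and prove that in infinitely many dimensions the additional vector cannot be avoided.

The count is the one attained by Milgram's maps, and it arises from the identity
$$4n-3-\alpha=(2n-1)+\sum_{j\ge0}\lfloor (n-1)/2^j\rfloor.$$
As in [3, 12], we view signals as polynomials. The first $2n-1$ outcomes are samples on the real line, and each further summand pays for halving the degree. Our main step is to make this halving work against positive semidefinite competitors of any rank. Each halving leaves a defect that is controlled by a linear functional of known sign. All these functionals can be merged into one, which a change of basis turns into the objective of PhaseLift. A second step realizes the outcomes by intensities without increasing their number.

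The proof is quantitative and gives an explicit stability constant (Section IV). This constant is very large, and we make no claim of practical robustness. We do not treat the recovery of matrices of rank two or more.

## II. Preliminaries

Let $H(n)$ be the space of Hermitian $n\times n$ matrices. We write $A^t$ for the transpose, $A^*$ for the adjoint, $\|A\|$ for the operator norm and $\|A\|_2$ for the Frobenius norm. Matrix indices start at $0$.

A *measurement with $m$ outcomes* is a linear map $M:H(n)\to\mathbb R^m$. A frame $\Phi$ defines the measurement $M_\Phi(X):=(\varphi^*X\varphi)_{\varphi\in\Phi}$. Given $b=M(xx^*)$, PhaseLift is the program
$$\text{minimize }\operatorname{tr}Y\quad\text{subject to }Y\ge0,\ M(Y)=b.\tag{1}$$

**Definition II.1** (1-complete [12]). A measurement $M$ is *1-complete* if, for every $x\in\mathbb C^n$, the only $Y\ge0$ with $M(Y)=M(xx^*)$ is $Y=xx^*$.

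Let $\Delta\subseteq H(n)$ be the set of matrices with at most one negative eigenvalue, counted with multiplicity. If $X\in\Delta$, then $E^*XE$ has at most one negative eigenvalue for every matrix $E$ with $n$ rows. The following criterion can be found in [12, 13].

**Proposition II.1.** *$M$ is 1-complete if and only if $\Delta\cap\operatorname{Ker}M=\{0\}$.*

*Proof.* If $Y\ge0$, then $Y-xx^*$ is positive semidefinite on $x^\perp$ and so lies in $\Delta$. By the spectral theorem, every element of $\Delta$ has this form. ∎

For lower bounds we use a theorem of Mayer, in the form applied in [7, 8]. Put $\kappa:=1$ if $n$ is odd and $\alpha\equiv2\pmod4$, put $\kappa:=2$ if $n$ is odd and $\alpha\equiv3\pmod4$, and put $\kappa:=0$ otherwise.

**Theorem II.2** (Mayer [15]). *There is no smooth embedding of $\mathbb{CP}^{n-1}$ into $\mathbb R^{4n-4-2\alpha+\kappa}$.*

As shown in [7, 8], it follows that a frame of $m$ vectors which distinguishes all signals up to a phase satisfies
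$$m\ge4n-2-2\alpha+\kappa.\tag{2}$$

## III. Reconstruction of Signals

Fix $n\ge2$. Write $2n-1=\sum_{h\in S}2^h$ in binary and let $J:=\max S$. Then $|S|=\alpha+1$ and $n\le2^J\le2n-2$. Set
$$N_j:=\lfloor(n-1)/2^j\rfloor,\qquad L:=(2n)^{8n},\qquad\epsilon:=L^{-2J-5}.$$

**Nodes.** Let $q(z):=z^2-2$, and let $q_j$ be its $j$-fold iterate, with $q_0(z)=z$. Since $q(2\cos\theta)=2\cos2\theta$, the zero set of $q_h$ is
$$Z_h=\Big\{2\cos\frac{(2l+1)\pi}{2^{h+1}}:0\le l<2^h\Big\}.$$
These sets are pairwise disjoint, and $q$ maps $Z_{h+1}$ onto $Z_h$ with fibres $\{w,-w\}$. Define
$$T:=\bigcup_{h\in S}Z_h,\qquad T_j:=\bigcup_{h\in S,\ h>j}Z_{h-j}\quad(0\le j<J).$$
Then $|T|=2n-1$ and $|T_j|=2N_j$. Each $T_j$ is symmetric about $0$ and does not contain $0$.

**Polynomials.** If $k=\sum_lk_l2^l$ in binary, let $\beta_k(z):=\prod_lq_l(z)^{k_l}$. This is a real monic polynomial of degree $k$ with all roots in $[-2,2]$. It satisfies
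$$\beta_{2^ja+b}(z)=\beta_a(q_j(z))\,\beta_b(z)\qquad(0\le b<2^j).\tag{3}$$
For $0\le j\le J$, define the $n\times2^j$ matrix $E_j(z)$ by
$$E_j(z)_{2^ja+b,\;c}:=\delta_{bc}\,\beta_a(z)\qquad(0\le b,c<2^j,\quad 0\le 2^ja+b<n).$$
It has degree at most $N_j$ in $z$. The first of these matrices is the vector
$$v(z):=E_0(z)=(\beta_0(z),\dots,\beta_{n-1}(z))^t,$$
and the last is the constant matrix $E_J=(I_n\ \ 0)$. Let $V$ be the real matrix with columns $v(t)$, $t\in T$.

**Weight.** With $s$ running over integers, put
$$W_j:=\frac12\sum_{0<|s|<2n}E_j(is)E_j(is)^*,\qquad W:=\sum_{j=0}^{J-1}L^{2(J-j)-1}W_j.$$
The matrix $W$ is positive definite (Lemma V.1).

**Unitary.** Let $w\in T_j$, or let $(j,w)=(J,0)$. The fibre $q_j^{-1}(w)$ consists of $2^j$ points of $T$, so the matrix
$$B_{j,w}:=(\beta_b(t))_{0\le b<2^j,\ t\in q_j^{-1}(w)}$$
is invertible. The rows of $B_{j,w}^{-1}$ are indexed by this fibre. Adding zero rows gives a real matrix $P_{j,w}$ with rows indexed by $T$. On $\mathbb C^T$ define, for $0\le j<J$,
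$$G_j:=\sum_{w\in T_j}P_{j,w}P_{j,-w}^t,\qquad U_j:=\exp(i\epsilon^{j+1}G_j),\qquad U:=U_{J-1}\cdots U_1U_0.$$
Each $G_j$ is real symmetric, so $U$ is unitary. Let $u(t)$, $t\in T$, be the columns of $VU$. Finally let $t_h:=\max Z_h$ and $T':=T\setminus\{t_h:h\in S\}$.

**Theorem III.1** (Recovery via PhaseLift). *The frame*
$$\Phi:=\big(W^{-1/2}v(t)\big)_{t\in T}\ \cup\ \big(W^{-1/2}u(t)\big)_{t\in T'}$$
*has $4n-3-\alpha$ vectors. For $M=M_\Phi$ and every $x\in\mathbb C^n$, the program (1) with $b=M(xx^*)$ has the unique minimizer $xx^*$.*

To obtain a 1-complete frame, we deform the vectors $u(t)$ so that $\operatorname{tr}(WX)$ can be read off from the data. Pad $W$ with zeros to size $2^J\times 2^J$ and put
$$\widetilde W:=P_{J,0}(W\oplus0)P_{J,0}^t.$$
Let $\tilde u(t)$, $t\in T$, be the columns of $V(I+\epsilon^{J+2}\widetilde W)^{1/2}U$.

**Theorem III.2** (Recovery by feasibility). *The frame*
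$$\Psi:=(v(t))_{t\in T}\ \cup\ (\tilde u(t))_{t\in T'\cup\{t_J\}}$$
*has $4n-2-\alpha$ vectors, and $M_\Psi$ is 1-complete.*

**Remark.** Applying an invertible matrix to all vectors of a frame preserves 1-completeness. Normalizing $\Psi$ to a Parseval frame therefore gives a rank-one POVM with $4n-2-\alpha$ outcomes that identifies every pure state among all states.

In even dimensions, matrices of higher rank save one more outcome.

**Theorem III.3.** *For even $n\ge4$ there is an explicit 1-complete measurement with $4n-3-\alpha$ outcomes.*

In the other direction, 1-completeness raises the bound (2) by one, whatever the ranks of the measured matrices.

**Theorem III.4.** *For $n\ge3$, every 1-complete measurement has at least $4n-1-2\alpha+\kappa$ outcomes.*

These four theorems are proved in Section V.

**Corollary III.5** (Exact values).

1. *If $n$ is odd and $\alpha\le3$, or if $n\in\{2,4\}$, then $m(n)=4n-3-\alpha$. No smaller frame distinguishes all signals.*
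2. *If $n$ is odd and $\alpha\le3$, the least number of outcomes of a 1-complete measurement is $4n-2-\alpha$.*
3. *If $n=2^k+2$ with $k\ge1$, the least number of outcomes of a 1-complete measurement is $4n-5$.*

*Proof.* If $n$ is odd and $\alpha\le3$, or if $n=2$, then $\kappa=\alpha-1$. Part 1 thus follows from Theorem III.1 and (2), with [5] supplying the lower bound for $n=4$. Part 2 follows from Theorems III.2 and III.4. In part 3 we have $\alpha=2$, and Theorems III.3 and III.4 apply. ∎

In particular, the least size of a 1-complete measurement, the quantity studied in [13], is determined for $3\le n\le7$.

| $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $5n-6$ [12, 13] | 9 | 14 | 19 | 24 | 29 |
| vectors in $\Phi$ | 8 | 11 | 16 | 19 | 23 |
| vectors in $\Psi$ | 9 | 12 | 17 | 20 | 24 |
| least size of a 1-complete measurement | 9 | 11 | 17 | 19 | 24 |

## IV. Stability

Suppose now that the data satisfy only $\|b-M(xx^*)\|_2\le\eta$. We then replace (1) by
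$$\text{minimize }\operatorname{tr}Y\quad\text{subject to }Y\ge0,\ \|M(Y)-b\|_2\le\eta.\tag{4}$$
For 1-complete measurements, Kech [12] bounded the error by $C_M\eta$, with a constant obtained by compactness. For our frames the constant can be written down.

**Theorem IV.1** (Stable recovery). *All vectors of $\Phi$ and $\Psi$ have norm at most $2n^2$. Let $M$ be $M_\Phi$ or $M_\Psi$, let $x\in\mathbb C^n$ and $\eta\ge0$, and assume $\|b-M(xx^*)\|_2\le\eta$. Then every minimizer $Y$ of (4) satisfies*
$$\|Y-xx^*\|_2\le\epsilon^{-J-3}\,\eta.$$
*For $M_\Psi$ this holds for every feasible $Y$.*

**Remark.** The constant is $\exp(\mathcal O(n\log^3n))$. Hence $p+\mathcal O(n\log^3n)$ binary places of the data determine $p$ binary places of $xx^*$.

## V. Technical Appendix

We use without comment that $J\le n$, that $n^{2J}\le L$, and that $L\ge(2n)^{16}$ exceeds the fixed polynomial factors in $n$ which occur below. Let $\mathbb D:=\{z\in\mathbb C:|z|\le2n\}$.

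By (3) we have $E_j(z)=E_{j+1}(q(z))\binom{I}{zI}$, and therefore
$$\big(E_j(z)\ \ E_j(-z)\big)=E_{j+1}(q(z))\,C(z),\qquad C(z):=\begin{pmatrix}I&I\\ zI&-zI\end{pmatrix}.\tag{5}$$
Since $C(z)C(z)^*=2I\oplus2|z|^2I$, we have $\|C(z)^{-1}\|\le\max\{1,1/|z|\}$ for $z\neq0$.

### A. Elementary estimates

**Lemma V.1.**

(a) *Let $\Omega$ be $T$, one of the $T_j$, or a set of at most $2n-1$ integers in $\mathbb D$. Every matrix polynomial $F$ of degree less than $|\Omega|$ satisfies $\max_{\mathbb D}\|F\|\le L\max_\Omega\|F\|$.*

(b) *$VP_{j,w}=E_j(w)$, $\|P_{j,w}\|\le n^j$ and $\|G_j\|\le L$.*

(c) *$\|V\|_2^2\le2n^4$, $I\le W\le L^{2J+1}I$ and $\|\widetilde W\|\le\epsilon^{-1}$.*

*Proof.* All points of $T$ and $T_j$ have the form $2\cos(k\pi/2^{J+1})$ with $0<k<2^{J+1}$. Two distinct such points are at distance at least
$$4\sin^2(\pi/2^{J+2})\ge4^{-J}\ge(2n)^{-2}.$$
The nonzero ones have modulus at least $2\sin(\pi/2^{J+1})\ge2^{1-J}\ge1/n$.

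(a) On $\mathbb D$, each Lagrange basis polynomial of $\Omega$ is bounded by $(4n\cdot4n^2)^{2n-2}\le(2n)^{8n-8}$. There are fewer than $2n$ of them.

(b) By (3), the columns $v(t)$ with $t\in q_j^{-1}(w)$ form the matrix $E_j(w)B_{j,w}$. This gives the first claim. Also by (3), up to the order of the columns,
$$B_{j+1,q(w)}=C(w)\,(B_{j,w}\oplus B_{j,-w}).$$
Since $B_{0,w}=1$ and $|w|\ge1/n$ on $T_j$, induction gives $\|P_{j,w}\|\le n^j$. The summands of $G_j$ have pairwise disjoint row supports and pairwise disjoint column supports. Hence $\|G_j\|\le n^{2j}\le L$.

(c) For $t\in[-2,2]$ and $k<n$ we have $|\beta_k(t)|\le2^{\alpha(k)}\le k+1\le n$, which gives the bound on $V$. The terms $s=\pm1$ of $W_{J-1}$ and (5) give
$$W\ge\tfrac12E_JC(i)C(i)^*E_J^t=I.$$
For integers $|s|<2n$, the matrix $E_j(is)$ has at most $n$ nonzero entries, each of modulus at most $(2n+1)^{n-1}$. Thus $\operatorname{tr}W_j\le2n^2(2n+1)^{2n-2}\le L$, and $\|W\|\le JL^{2J}\le L^{2J+1}$. Finally, $\|\widetilde W\|\le n^{2J}\|W\|\le\epsilon^{-1}$. ∎

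### B. The halving step

For $X\in H(n)$ define the polynomials
$$F_j(z):=E_j(z)^tXE_j(z),$$
$$d_j(z):=\operatorname{tr}\big(E_j(-z)^tXE_j(z)\big)-\operatorname{tr}\big(E_j(z)^tXE_j(-z)\big),$$
and the numbers
$$a_j:=\max_{\mathbb D}\|F_j\|\quad(0\le j\le J),\qquad\mu_j:=\max_{T_j}|d_j|\quad(0\le j<J).$$
Since $F_J=X\oplus0$, we have $a_J=\|X\|$.

The next lemma is the core of the argument. Its mechanism is easiest to see when $F_j=0$ and $d_j=0$. In that case $X$ compresses to a direct sum of two blocks of equal trace. Only one block can have a negative eigenvalue. So the common trace is nonnegative, and it bounds the norm of a block that has none.

**Lemma V.2.** *If $X\in\Delta$ and $0\le j<J$, then*
$$a_{j+1}\le L\operatorname{tr}(W_jX)+L^2a_j+L^3\mu_j.$$

*Proof.* The polynomial $d_j$ is odd and has degree at most $2N_j$. Its degree is therefore less than $|T_j|$, and Lemma V.1(a) gives $|d_j|\le L\mu_j$ on $\mathbb D$.

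Let $A(z):=E_j(-iz)^tXE_j(iz)$, a matrix polynomial of degree at most $2n-2$. For real $s$ it equals the Hermitian matrix $E_j(is)^*XE_j(is)$. By definition,
$$\operatorname{tr}A(s)-\operatorname{tr}A(-s)=d_j(is),\qquad\frac12\sum_{s=1}^{2n-1}\big(\operatorname{tr}A(s)+\operatorname{tr}A(-s)\big)=\operatorname{tr}(W_jX).\tag{6}$$

**Step 1.** Let $s\in\{1,\dots,2n-1\}$ and $E:=(E_j(is)\ \ E_j(-is))$. The matrix
$$E^*XE=\begin{pmatrix}A(s)&F_j(-is)\\F_j(is)&A(-s)\end{pmatrix}$$
has at most one negative eigenvalue. Suppose that both $A(s)$ and $A(-s)$ had an eigenvalue below $-a_j$. Compressing to two corresponding unit eigenvectors would give a $2\times2$ matrix with diagonal entries below $-a_j$ and off-diagonal entries of modulus at most $a_j$. Such a matrix is negative definite, which is impossible.

Hence there is a sign $\sigma_s$ with $A(\sigma_ss)+a_jI\ge0$. The norm of a positive semidefinite matrix is at most its trace, and $2^j+1\le n$. It follows that
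$$\|A(\sigma_ss)\|\le\operatorname{tr}A(\sigma_ss)+na_j.$$

**Step 2.** Summing over $s$ and using (6), we get
$$\sum_{s=1}^{2n-1}\|A(\sigma_ss)\|\le\operatorname{tr}(W_jX)+nL\mu_j+(2n^2-n)a_j.$$
Whatever the signs are, the numbers $\sigma_ss$ are $2n-1$ distinct integers in $\mathbb D$. Lemma V.1(a) therefore yields
$$\max_{\mathbb D}\|A\|\le L\operatorname{tr}(W_jX)+nL^2\mu_j+(2n^2-n)La_j.\tag{7}$$

**Step 3.** Let $|y|=2n$ and choose $z$ with $q(z)=y$. Then $2n-2\le|z|^2\le2n+2$, so $z\in\mathbb D$ and $\|C(z)^{-1}\|\le1$. By (5),
$$C(z)^tF_{j+1}(y)C(z)=\begin{pmatrix}F_j(z)&A(iz)\\A(-iz)&F_j(-z)\end{pmatrix}.$$
Thus $\|F_{j+1}(y)\|\le a_j+\max_{\mathbb D}\|A\|$. By the maximum principle, $a_{j+1}$ obeys the same bound. Inserting (7) proves the lemma. ∎

**Lemma V.3.** *Let $X\in\Delta$, and let $\mu$ be the largest of the numbers $\mu_0,\dots,\mu_{J-1}$ and $|v(t)^*Xv(t)|$, $t\in T$. Then*
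$$\|X\|\le\operatorname{tr}(WX)+L^{2J+2}\mu.$$

*Proof.* The polynomial $F_0$ has degree at most $2n-2$, and $F_0(t)=v(t)^*Xv(t)$ on $T$. So $a_0\le L\mu$ by Lemma V.1(a). Iterating Lemma V.2 gives
$$a_J\le L^{2J}a_0+\sum_{j=0}^{J-1}L^{2(J-1-j)}\big(L\operatorname{tr}(W_jX)+L^3\mu\big)\le\operatorname{tr}(WX)+(J+1)L^{2J+1}\mu.$$
Since $a_J=\|X\|$, the claim follows. ∎

### C. Passing to intensities

The numbers $d_j(w)$ are not intensities. We recover them approximately from sums of intensities, using that the factors of $U$ act on separated scales. Products of exponentials are used in a similar way in [16], for phase retrieval on $L^2(\mathbb R)$.

For $\Omega\subseteq T$, let $\Pi_\Omega$ be the coordinate projection of $\mathbb C^T$ onto $\mathbb C^\Omega$. The matrix $G_k$ is block diagonal. Each of its nonzero blocks is indexed by a fibre of $q_{k+1}$, and this fibre lies in a single $Z_h$. This has two consequences:

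- $U_k$ commutes with $\Pi_{Z_h}$ for all $h\in S$.
- If $k<j$ and $w\in T_j$, then $U_k$ commutes with $\Pi_{q_j^{-1}(w)}$.

**Lemma V.4.** *Let $R$ be a matrix on $\mathbb C^T$ with $\|R-I\|\le\epsilon^{J+1}$, and let $u_R(t)$, $t\in T$, be the columns of $VRU$. Let $X\in\Delta$ satisfy $|v(t)^*Xv(t)|\le\delta$ and $|u_R(t)^*Xu_R(t)|\le\delta$ for all $t\in T$. Then*
$$\|X\|\le2\operatorname{tr}(WX)+\epsilon^{-J-1}\delta.$$

*Proof.* Fix $j<J$ and $w\in T_j$. Put $\Pi:=\Pi_{q_j^{-1}(w)}$, $Q:=RU$ and $\Gamma:=V^tXV$. Then
$$\big|\operatorname{tr}\big(\Gamma(Q\Pi Q^*-\Pi)\big)\big|=\Big|\sum_{t\in q_j^{-1}(w)}\big(u_R(t)^*Xu_R(t)-v(t)^*Xv(t)\big)\Big|\le2n\delta.\tag{8}$$

The factors $U_0,\dots,U_{j-1}$ commute with $\Pi$. Hence $Q\Pi Q^*=KU_j\Pi U_j^*K^*$ with $K:=RU_{J-1}\cdots U_{j+1}$, and
$$\|K-I\|\le\epsilon^{J+1}+\sum_{k=j+1}^{J-1}L\epsilon^{k+1}\le L^2\epsilon^{j+2}\le1.$$
Conjugation by $K$ thus changes the projection $U_j\Pi U_j^*$ by at most $3L^2\epsilon^{j+2}$ in norm. By Taylor's formula,
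$$\big\|U_j\Pi U_j^*-\Pi-i\epsilon^{j+1}[G_j,\Pi]\big\|\le\tfrac12\epsilon^{2j+2}\big\|[G_j,[G_j,\Pi]]\big\|\le2L^2\epsilon^{j+2}.$$
Together these give
$$\big\|Q\Pi Q^*-\Pi-i\epsilon^{j+1}[G_j,\Pi]\big\|\le5L^2\epsilon^{j+2}.\tag{9}$$

Next, $[G_j,\Pi]=P_{j,-w}P_{j,w}^t-P_{j,w}P_{j,-w}^t$. By Lemma V.1(b), this implies
$$\operatorname{tr}(\Gamma[G_j,\Pi])=-d_j(w).$$
The trace norm of $\Gamma$ is at most $\|V\|_2^2\|X\|\le2n^4\|X\|$. So (8) and (9) yield
$$|d_j(w)|\le2n\epsilon^{-j-1}\delta+10n^4L^2\epsilon\|X\|.$$

The number $\mu$ of Lemma V.3 is therefore at most $2n\epsilon^{-J}\delta+\frac12L^3\epsilon\|X\|$. Since $L^{2J+5}\epsilon=1$, that lemma gives
$$\|X\|\le\operatorname{tr}(WX)+2nL^{2J+2}\epsilon^{-J}\delta+\tfrac12\|X\|.$$
The claim follows because $4nL^{2J+2}\le\epsilon^{-1}$. ∎

### D. Proof of Theorems III.1, III.2 and IV.1

We have $|\Phi|=2(2n-1)-|S|=4n-3-\alpha$ and $|\Psi|=|\Phi|+1$. Both families span $\mathbb C^n$, since $V$ has rank $n$. The bound $2n^2$ on the norms of their vectors follows from Lemma V.1(c).

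**The frame $\Phi$.** Since $U$ commutes with $\Pi_{Z_h}$,
$$\sum_{t\in Z_h}u(t)u(t)^*=\sum_{t\in Z_h}v(t)v(t)^*\qquad(h\in S).\tag{10}$$
The matrix $xx^*$ is feasible for (4). Let $Y$ be any feasible matrix with $\operatorname{tr}Y\le\operatorname{tr}xx^*$. We pass to a weighted trace by a congruence, a device also used in [17]. Put
$$X:=W^{-1/2}(Y-xx^*)W^{-1/2}.$$
Then $X\in\Delta$ and $\operatorname{tr}(WX)\le0$.

By feasibility, the numbers $v(t)^*Xv(t)$ for $t\in T$ and $u(t)^*Xu(t)$ for $t\in T'$ have modulus at most $2\eta$. By (10), each omitted value $u(t_h)^*Xu(t_h)$ is a signed sum of fewer than $4n$ of these numbers. So Lemma V.4 applies with $R=I$ and $\delta=8n\eta$, and gives
$$\|Y-xx^*\|_2\le\sqrt n\,\|W\|\,\|X\|\le8n^{3/2}L^{2J+1}\epsilon^{-J-1}\eta\le\epsilon^{-J-2}\eta.$$
This proves Theorem IV.1 for $\Phi$. The case $\eta=0$ is Theorem III.1, and with it Theorem I.1.

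**The frame $\Psi$.** Let $R:=(I+\epsilon^{J+2}\widetilde W)^{1/2}$. Then $\|R-I\|\le\epsilon^{J+1}$ by Lemma V.1(c). The matrix $\widetilde W$ is supported on $Z_J\times Z_J$, and
$$V\widetilde WV^t=E_J(W\oplus0)E_J^t=W.$$
Consequently (10) holds with $\tilde u$ in place of $u$ for $h\ne J$, while
$$\sum_{t\in Z_J}\big(\tilde u(t)\tilde u(t)^*-v(t)v(t)^*\big)=\epsilon^{J+2}W.\tag{11}$$

Let $Y$ be feasible for (4) and put $X:=Y-xx^*\in\Delta$. All vectors in (11) belong to $\Psi$, so $|\operatorname{tr}(WX)|\le8n\epsilon^{-J-2}\eta$. As before, Lemma V.4 applies with $\delta=8n\eta$. Hence
$$\|X\|_2\le24n^{3/2}\epsilon^{-J-2}\eta\le\epsilon^{-J-3}\eta.$$
This completes the proof of Theorem IV.1. The case $\eta=0$ is Theorem III.2. ∎

### E. Proof of Theorem III.3

Let $n\ge4$ be even. We measure the following real linear functionals of $X$:

- for $t=1,\dots,n-1$, the three coordinates of the traceless part of $F_1(t)\in H(2)$;
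- for $1\le j<J$ and each positive $w\in T_j$, the real number $i\,d_j(w)$;
- the single functional
$$\ell(X):=\frac12L^{2J-1}\sum_{t=1}^{n-1}\operatorname{tr}F_1(t)+\sum_{j=1}^{J-1}L^{2(J-j)-1}\operatorname{tr}(W_jX).$$

Since $\sum_{j\ge1}N_j=n-1-\alpha$, there are $3(n-1)+(n-1-\alpha)+1=4n-3-\alpha$ of them.

Suppose that all of them vanish on some $X\in\Delta$. Then $F_1(t)=c_tI_2$ with $c_t$ real. This matrix equals $E_1(t)^*XE_1(t)$ and so has at most one negative eigenvalue, which forces $c_t\ge0$.

Because $n$ is even, $F_1$ has degree at most $2N_1=n-2$. Lemma V.1(a) gives $a_1\le L\sum_tc_t$. Moreover $\mu_j=0$ for $j\ge1$, since $d_j$ is odd. Applying Lemma V.2 for $j=1,\dots,J-1$, we obtain
$$\|X\|=a_J\le L^{2J-2}a_1+\sum_{j=1}^{J-1}L^{2(J-j)-1}\operatorname{tr}(W_jX)\le\ell(X)=0.$$
By Proposition II.1, the measurement is 1-complete. ∎

### F. Proof of Theorem III.4

We follow the embedding argument of [7] and use positivity to remove one more dimension. Let $M$ be 1-complete with $m$ outcomes. Then $M(I)\ne0$. Let $M'$ be the composition of $M$ with the orthogonal projection onto $M(I)^\perp\cong\mathbb R^{m-1}$. We claim that
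$$M'(xy^*+yx^*)=0\quad\Longrightarrow\quad xy^*+yx^*=0.\tag{12}$$

Indeed, the left side means that $X:=xy^*+yx^*+cI$ lies in $\operatorname{Ker}M$ for some real $c$. After replacing $(y,c)$ by $(-y,-c)$ if necessary, we may assume $c\ge0$. Then $X$ is positive semidefinite on $x^\perp$, so $X\in\Delta$. By Proposition II.1, $X=0$. Evaluating its quadratic form on a unit vector of $x^\perp$ gives $c=0$, which proves (12).

Every matrix $xx^*-yy^*$ has the form occurring in (12), since
$$2(xx^*-yy^*)=(x+y)(x-y)^*+(x-y)(x+y)^*.$$
Hence the smooth map
$$f:\mathbb{CP}^{n-1}\to S^{m-2},\qquad f([x]):=\frac{M'(xx^*)}{\|M'(xx^*)\|_2},$$
is well defined and injective.

To see that $f$ is an immersion, let $x$ be a unit vector, and let $y\perp x$ represent a tangent vector in the kernel of $df$. Then $M'(xy^*+yx^*-c\,xx^*)=0$ for some real $c$. By (12), with $y-cx/2$ in place of $y$, the matrix in parentheses vanishes. Applying it to $x$ gives $y=cx$, so $y=0$.

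Thus $f$ is a smooth embedding of a compact manifold. It is not surjective, because $\mathbb{CP}^{n-1}$ is not homeomorphic to a sphere for $n\ge3$. Stereographic projection therefore embeds $\mathbb{CP}^{n-1}$ into $\mathbb R^{m-2}$. Theorem II.2 now gives $m-2\ge4n-3-2\alpha+\kappa$. ∎
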